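# On the probability of stopping between disorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence changes its transition law at random moments $\theta_1\le\dots\le\theta_{m+1}$, some of which may coincide. The observer wants to stop between two prescribed disorders. For two disorders and a geometric prior, Szajowski described the solution by a recursion on a five-dimensional state space. We allow any number of disorders and an arbitrary prior $w$ for $\theta_1$, give the optimal rule in threshold form, and determine the size of its probability of success. Under mixing, Cramér-type and non-degeneracy conditions, this probability is comparable to an explicit Orlicz norm of $w$, uniformly over all priors. For flat priors it is asymptotically a constant multiple of that norm. For a geometric prior we also find the limiting stopping boundary and the exact asymptotic trade-off between detection and false alarm.

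*MSC:* 60G40, 62L15, 60K15.

## 1. Introduction

Consider a sequence $X=(X_n)$ made of consecutive homogeneous Markov segments whose end points are not observed. We want to stop while $X$ is in a prescribed segment, or block of segments. This is the situation when one has to react after a first fault and before a second one, or to report a signal before it disappears.

The probability maximizing approach to disorders is due to Bojdecki [3]. Two disorders were treated by Yoshida [22] and Szajowski [18]. Our starting point is Theorem 4.1 of Szajowski [19], where $\theta_1=\theta_2$ is allowed. It expresses the rule maximizing $\mathbf P(\theta_1\le\tau<\theta_2)$, and the value, through limits of two recursively defined functions of five variables. More disorders, general priors and switching between independent Markov sequences are left there as further questions.

Later work deals with one disorder and a fixed window (Ochman-Gozdek, Sarnowski and Szajowski [15], Moustakides [13], Tajer and Heydari [20]), and with convex stopping sets for transient changes (Krishnamurthy [10]). Tartakovsky, Berenkov, Kolessa and Nikiforov [21] give a maximin rule for independent observations and a change of geometric duration. To our knowledge, the order of magnitude of the Bayesian value in [19] has not been determined before, even for independent observations.

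This paper extends the theorem of [19] to any number of disorders and any prior $w$ for $\theta_1$, and evaluates the value $V(x,w)$. The answer depends on an exponent $\kappa>1$ and on the number $r$ of segments which attain it. Let $\|w\|$ be the Orlicz norm generated by a function equivalent to $t^\kappa\log^{r-1}(1/t)$ near zero. Under the assumptions of Section 2.2,
$$
V(x,w)\asymp\|w\|\ \text{ for all priors},\qquad V(x,w)\sim K\|w\|\ \text{ for flat priors}.
$$
For $r=1$ the value is thus governed by the Rényi entropy of order $\kappa$ of $\theta_1$. For a geometric prior with parameter $q\to0$,
$$
V\sim \text{const}\cdot q^{1-1/\kappa}\,(\log(1/q))^{(r-1)/\kappa},
$$
and the optimal rule stops before the first disorder with probability tending to $1-1/\kappa$.

Several ideas come from elsewhere. The passage to a weighted likelihood ratio is standard (cf. Poor [16] and [21]). The exponent $\kappa$ is that of Kesten [9], and our constants are modelled on those of Goldie [7]. Logarithmic factors occur in the tails of bivariate triangular recursions with equal indices (Damek and Zienkiewicz [5], Damek and Matsui [4]); for distinct indices see Matsui and Świątkowski [12]. The time-dependent threshold of Section 5 is suggested by optimal stopping of heavy-tailed sequences (Kennedy and Kertz [8], Kühne and Rüschendorf [11]). The proofs of the main theorems use no tail asymptotics. They work directly with a convex value function.

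Section 2 formulates the problem. Section 3 gives the optimal rule by standard methods, and Section 4 studies an auxiliary stopping problem. The main results are Theorems 5.2 and 5.3. Moment estimates are in the Appendix.

## 2. Formulation of the problem

### 2.1. The model

The observations take values in a standard Borel space $\mathbb E$ with a $\sigma$-finite measure $\mu$, and $\mathcal F_n=\sigma(X_0,\dots,X_n)$. Fix $1\le k\le m$. The first disorder has an arbitrary law $w_n=\mathbf P(\theta_1=n)$, $n\ge0$. The lengths $\theta_{i+1}-\theta_i$, $1\le i\le m$, are independent of each other and of $\theta_1$, and
$$
\mathbf P(\theta_{i+1}-\theta_i=0)=\rho_i,\qquad \mathbf P(\theta_{i+1}-\theta_i=n)=(1-\rho_i)(1-p_i)p_i^{n-1}\quad(n\ge1),
$$
where $0\le\rho_i<1$ and $0<p_i<1$.

Let $J_n=\#\{i:\theta_i\le n\}$. Given the disorder moments and $\mathcal F_{n-1}$, the variable $X_n$ has $\mu$-density $f^{ij}_{X_{n-1}}$, where $(i,j)=(J_{n-1},J_n)$. Write $f^i=f^{ii}$. For $j\le m$ we assume that $f^{ij}_x$ vanishes wherever $f^0_x$ does.

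With $X_0=x$, the problem is to find
$$
V(x,w)=\sup_\tau R_x(\tau,w),\qquad R_x(\tau,w)=\mathbf P_x(\theta_k\le\tau<\theta_{m+1}),
$$
and an optimal $(\mathcal F_n)$-stopping time. Stopping times may be infinite. Any process evaluated at $\tau$ is taken to be $0$ on $\{\tau=\infty\}$.

Since $R_x$ is linear in $w$, we use it for all nonnegative summable sequences $w$. Then $V(x,\cdot)$ is monotone, positively homogeneous and subadditive.

The problem of [19] is the case $k=m=1$, $f^{ij}=f^j$, with $w$ geometric apart from an atom at $0$. Switching between independent stationary Markov sequences is obtained by taking $f^{ij}_x$, $i<j$, to be the stationary density of the $j$-th sequence.

### 2.2. Notation and assumptions

For $1\le i<j\le m$ put $p_{ii}=p_i$ and $p_{ij}=(1-p_i)\rho_{i+1}\cdots\rho_{j-1}(1-\rho_j)$. These are the transition probabilities of $J$ after $\theta_1$. Put $p_{0j}=\mathbf P(J_{\theta_1}=j)=\rho_1\cdots\rho_{j-1}(1-\rho_j)$ for $1\le j\le m$, and $p_{00}=1$. Define upper triangular matrices
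$$
M(x,y)=\bigl(p_{ij}f^{ij}_x(y)/f^0_x(y)\bigr)_{0\le i\le j\le m},\qquad M_n=M(X_{n-1},X_n).
$$
Let $M_{d,n}=M_{d+1}\cdots M_n$, with $M_{n,n}=I$, and let $A^i_n=M_n(i,i)$.

Vectors are rows, $e_0,\dots,e_m$ is the standard basis, and $|\cdot|$ is the sum of the absolute values of the entries. Set
$$
B_n=e_0M_n-e_0,\qquad g(z)=z_k+\dots+z_m,\qquad \mathcal K_i=\{z\ge0:\ z_j=0\text{ for }j<i\}.
$$
The law of the chain without disorder is $P^0_x$. Constants $C$ may change from line to line and never depend on $x$ or $w$.

Sections 4 and 5 use three assumptions.

**(A1)** For $j\le m$ the densities are positive, and $f^{ij}_x(y)\le c\,f^{ij}_{x'}(y)$ for some constant $c$ and all $x,x',y$.

**(A2)** There are $\kappa>1$ and $\delta>0$ such that $\int(f^{ij}_x/f^0_x)^sf^0_x\,d\mu<\infty$ for $j\le m$ and $-\delta\le s\le\kappa+\delta$, and
$$
\max_{1\le i\le m}\lambda_i(\kappa)=1,\qquad\text{where }\ \lambda_i(s)=\lim_n\bigl(E^0_x(A^i_1\cdots A^i_n)^s\bigr)^{1/n}.
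$$

Call $i\ge1$ *critical* if $\lambda_i(\kappa)=1$. Let $i_1>\dots>i_r$ be the critical indices, and put $i_{r+1}=0$.

**(A3)** The pairs $(p_i,f^i)$ with $i$ critical are distinct, densities equal $\mu\otimes\mu$-a.e. being identified. For $i=i_1$ there are no $d>0$ and measurable $\gamma$ such that $\log(p_if^i_x(y)/f^0_x(y))\in\gamma(x)-\gamma(y)+d\mathbb Z$ a.e.

Condition (A1) holds for independent observations with positive densities and for finite chains with positive transition probabilities.

By (A1), the operator $h\mapsto E^0_x[(A^i_1)^sh(X_1)]$ maps the positive cone into a set of finite diameter in Hilbert's projective metric. By Birkhoff's theorem [2], such an operator has an eigenfunction bounded away from $0$ and $\infty$. Hence $\lambda_i(s)$ exists and $E^0_x(A^i_1\cdots A^i_n)^s\asymp\lambda_i(s)^n$.

For critical $i$, let $h_i$ be the eigenfunction at $s=\kappa$, and put $h_0=1$. If $i$ is critical or $0$, let $\tilde P_x=\tilde P^i_x$ be the law of the chain with transition density
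$$
\tilde f^i_x(y)=M(x,y)(i,i)^\kappa f^0_x(y)h_i(y)/h_i(x).
$$
Thus $\tilde P^0=P^0$. This density satisfies the inequality of (A1) with another constant. The chain is therefore uniformly ergodic, and its stationary law $\xi_i$ is equivalent to $\mu$.

Put $N_n=M_n/A^i_n$ and $S_n=\sum_{d\le n}\log A^i_d$, and define $N_{d,n}$ like $M_{d,n}$. For critical $i$,
$$
\tilde E_xe^{-(\kappa-1)S_n}\le CE^0_xe^{S_n}=Cp_i^n. \tag{2.1}
$$
By Jensen's inequality, the drift $\chi_i=\tilde E_{\xi_i}S_1$ is positive.

Finally, let
$$
\ell(t)=\frac{2r}{\kappa-1}+\log\Bigl(1+\frac1t\Bigr),\qquad \phi_l(t)=t^\kappa\ell(t)^{l-1},\qquad \phi=\phi_r .
$$
We have $\phi_l(at)\le a^\kappa\phi_l(t)$ for $a\ge1$. Since $t\ell'\ge-1$ and $\ell''>0$, the function $\phi$ is convex. So
$$
\|w\|=\inf\Bigl\{v>0:\ \sum_n\phi(|w_n|/v)\le1\Bigr\}
$$
is a monotone, shift-invariant norm. For $r=1$ it is $(\sum_n|w_n|^\kappa)^{1/\kappa}$.

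## 3. The a posteriori process and the optimal rule

Assumptions (A1)–(A3) are not needed in this section. Define $Z_n\in\mathcal K_1$ by
$$
Z_0=w_0(0,p_{01},\dots,p_{0m}),\qquad Z_n=Z_{n-1}M_n+w_nB_n .
$$

**Lemma 3.1.** *For $D\in\mathcal F_n$ and $1\le j\le m$ we have $\mathbf P_x(D,J_n=j)=E^0_x[Z_n(j);D]$. Consequently $R_x(\tau,w)=E^0_xg(Z_\tau)$. Moreover, for $z\in\mathcal K_1$,*
$$
E^0_x|zM_{0,\tau}|\le|z|,\qquad \sum_nE^0_x|zM_{0,n}|\le C|z|,\qquad \sum_nE^0_x|Z_n|\le C\sum_nw_n. \tag{3.1}
$$

*Proof.* Given a path $J_0,\dots,J_n$ ending in $j$, the likelihood ratio of the observations with respect to $P^0_x$ is the product of the factors $f^{J_{d-1}J_d}/f^0$. Multiply by the prior probability of the path and sum over paths. The result is the $j$-th coordinate of $Z_0M_{0,n}+\sum_{d=1}^nw_dB_dM_{d,n}=Z_n$.

Next, $E^0_x(M_n\mid\mathcal F_{n-1})=(p_{ij})$. The block of this matrix on $1,\dots,m$ is substochastic with spectral radius below $1$, which gives (3.1). ∎

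Put $s_j(x,\tau)=E^0_xg(e_jM_{0,\tau})$ and $w^{[n]}=(0,w_{n+1},w_{n+2},\dots)$. For $\tau\ge1$ we have $s_m(x,\tau)\le p_m<1$. Define
$$
b_n(x,z)=\sup_{\tau\ge1}\frac{R_x(\tau,w^{[n]})+\sum_{j=1}^{m-1}z_j\bigl(s_j(x,\tau)-\mathbb 1_{\{j\ge k\}}\bigr)}{1-s_m(x,\tau)}. \tag{3.2}
$$

**Theorem 3.2.** *For every prior, $\tau^*=\inf\{n\ge0:\ Z_n(m)\ge b_n(X_n,Z_n)\}$ is optimal. The function $b_n(x,\cdot)$ is convex and depends only on $z_1,\dots,z_{m-1}$.*

*Suppose $w_n=(1-w_0)q(1-q)^{n-1}$ for $n\ge1$, with $w_0<1$. Let $\Phi_n=Z_n/\mathbf P(\theta_1>n)$ be the vector of posterior odds against $J_n=0$. Then*
$$
\tau^*=\inf\{n\ge0:\ \Phi_n(m)\ge b^{(q)}(X_n,\Phi_n)\},
$$
*where $b^{(q)}$ is the function $b_0$ for the prior $q(1-q)^{n-1}$, $n\ge1$.*

*Proof.* By (3.1), the rewards $g(Z_n)\ge0$ have an integrable sum and tend to $0$. In this situation it is optimal to stop as soon as the reward equals its Snell envelope [14, Ch. VI]. By the Markov property, this happens in the state $(x,z)$ at time $n$ exactly when
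$$
g(z)\ge R_x(\tau,w^{[n]})+\sum_jz_js_j(x,\tau)\qquad\text{for all }\tau\ge1.
$$
Solving for $z_m$ gives (3.2), which is a supremum of affine functions. In the geometric case $w^{[n]}$ equals $\mathbf P(\theta_1>n)$ times the geometric prior, and (3.2) is homogeneous in $(w,z)$. ∎

In the setting of [19] the rule reads
$$
\tau^*=\inf\Bigl\{n:\ \frac{\mathbf P_x(\theta_1\le n<\theta_2\mid\mathcal F_n)}{\mathbf P_x(\theta_1>n\mid\mathcal F_n)}\ge b^{(q)}(X_n)\Bigr\}.
$$
Neither this statistic nor the threshold depends on $f^2$.

## 4. An auxiliary stopping problem

From now on (A1)–(A3) hold. For $z\in\mathcal K_1$ put
$$
u(x,z)=\sup_\tau E^0_x[g(zM_{0,\tau})-1;\ \tau<\infty],\qquad Tu(x,z)=E^0_xu(X_1,zM_1).
$$
This function does not involve $w$. It is convex and nondecreasing in $z$. By (3.1), $0\le u\le|z|$ and $u(x,z+z')\le u(x,z)+|z'|$. It satisfies the Bellman equation $u=\max\{g-1,Tu\}$.

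Let $\mathcal D=\{(x,z):u(x,z)=g(z)-1\}$, and note that $|z|\ge1$ on $\mathcal D$. Let $\sigma$ be the first time that $(X_n,zM_{0,n})\in\mathcal D$. The Bellman equation and (3.1) give
$$
u(x,z)\ge E^0_xu(X_\eta,zM_{0,\eta})\quad\text{for every stopping time }\eta,\ \text{ with equality if }\eta\le\sigma. \tag{4.1}
$$
Thus $\sigma$ is optimal, and $P^0_x(\sigma<\infty)\le|z|$. As in Theorem 3.2, $\mathcal D=\{z_m\ge b_*(x,z)\}$, where $b_*$ is given by (3.2) with $R_x(\tau,w^{[n]})$ replaced by $P^0_x(\tau=\infty)$.

We prove the following statement by induction on $l=1,\dots,r$.

**(H$_l$)** *Let $j=i_l$. Then $u(x,z)\le C\phi_l(t)$ whenever $z\in\mathcal K_j$ and $|z|\le t$. There is $c_l\in(0,\infty)$ such that, for $\mu$-a.e. $x$ and all $z\in\mathcal K_j$,*
$$
\lim_{t\to0}u(x,tz)/\phi_l(t)=c_lh_j(x)z_j^\kappa .
$$

Throughout this section $\Lambda=\log(1/t)$.

### 4.1. The last critical segment

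We use the following case of the Markov renewal theorem [1]. Let $(X_n,S_n)$ be a Markov random walk which is non-arithmetic in the sense of (A3). Suppose it has a uniformly ergodic driving chain with stationary law $\xi$, and drift $\chi\in(0,\infty)$. Let $\Psi(x,a)$ be measurable, continuous in $a$, and bounded in modulus by $Ce^{-\varepsilon|a|}$. Then, for $\xi$-a.e. $x$,
$$
\lim_{a\to\infty}\sum_nE_x\Psi(X_n,a-S_n)=\chi^{-1}\iint\Psi(y,a')\,da'\,\xi(dy).
$$

**Lemma 4.1.** *(H$_1$) holds. Its upper bound does not require (A3).*

*Proof.* Let $i=i_1$ and $z=z_ie_i+z'\in\mathcal K_i$. By Lemma A.2(a), for $1\le s<\kappa$,
$$
P^0_x(\sigma<\infty)\le\sum_nE^0_x|zM_{0,n}|^s\le C|z|^s .
$$
Lemma A.2(c) and Hölder's inequality give, for some fixed $s'>\kappa$,
$$
u(x,z)-u(x,z_ie_i)\le E^0_x|z'M_{0,\sigma}|\le C|z'|\,P^0_x(\sigma<\infty)^{1-1/s'}\le C|z|^{1+s(1-1/s')}.
$$
The exponent exceeds $\kappa$ when $s$ is close to $\kappa$. Hence, for some $\varepsilon\in(0,\delta]$,
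$$
0\le u(x,z)-u(x,z_ie_i)\le C|z|^{\kappa+\varepsilon},\qquad z\in\mathcal K_i, \tag{4.2}
$$
the case $|z|\ge1$ being trivial.

Put $\psi(x,t)=u(x,te_i)-E^0_xu(X_1,tA^i_1e_i)$. This function is continuous in $t$, and $0\le\psi\le t$. For $t<1$ we have $u=Tu$ at $(x,te_i)$, so (4.2) gives $\psi\le Ct^{\kappa+\varepsilon}$. Therefore $\Psi(x,a)=e^{\kappa a}\psi(x,e^{-a})/h_i(x)$ decays exponentially in $|a|$, uniformly in $x$.

Iterate the definition of $\psi$. The remainder after $n$ steps is at most $tp_i^n$, so
$$
u(x,te_i)=\sum_nE^0_x\psi(X_n,te^{S_n})=t^\kappa h_i(x)\sum_n\tilde E_x\Psi(X_n,\Lambda-S_n). \tag{4.3}
$$
By the strong Markov property and (2.1), the expected number of visits of $S$ to a unit interval is at most $\sup_y\sum_n\tilde P_y(S_n\le1)<\infty$. Thus $u(x,te_i)\le Ct^\kappa$, and the upper bound follows by (4.2).

The renewal theorem and (4.2) give the limit, with
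$$
c_1=\chi_i^{-1}\iint\Psi\,da\,d\xi_i .
$$
If $c_1=0$, then (4.3) gives $u(x,te_i)=0$ for a.e. $x$ and all $t$. But stopping at time $m$ gives a positive reward for large $t$, since all $p_{j,j+1}>0$. Hence $c_1>0$. ∎

### 4.2. Inflow into a critical segment

Assume (H$_l$), and let $j=i_l$ and $i=i_{l+1}$, so that $i=0$ is allowed. Split $y\in\mathcal K_i$ as $y=\underline y+\bar y$, where $\bar y$ keeps the coordinates with index at least $j$. Define
$$
F(x,y)=E^0_x\bigl[u(X_1,\overline{yM_1})-u(X_1,\bar yM_1)\bigr]\ge0,\qquad F_t(x,y)=\frac{F(x,ty)}{\phi_l(t)h_i(x)},
$$
$$
G(x,y)=\frac1{h_i(x)}E^0_x\Bigl[h_j(X_1)\bigl\{(yM_1)_j^\kappa-(y_jA^j_1)^\kappa\bigr\}\Bigr],\qquad W(y)=|\underline y|\,|y|^{\kappa-1}.
$$
The function $G$ is nondecreasing in $y$. It is Lipschitz on bounded sets of $y$, uniformly in $x$. Below, $\tilde P=\tilde P^i$.

**Lemma 4.2.** *Fix $z\in\mathcal K_i$ with $z_i=1$, and let $Y_n=zN_{0,n}$.*

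(a) *For $y_i=1$ and all $t>0$ we have $F_t\le CW(y)$ and $G\le CW(y)$. As $t\to0$, $F_t\to c_lG$ uniformly in $x$ and in bounded $y$.*

(b) *For some $s>\kappa$ and $\varepsilon>0$,*
$$
\sup_{x,n}\tilde E_x\bigl[|Y_n|+|\underline Y_n|^s+W(Y_n)^{1+\varepsilon}\bigr]<\infty .
$$

(c) *The limit $\Gamma_l=\lim_n\tilde E_{\xi_i}G(X_n,e_iN_{0,n})$ exists in $(0,\infty)$, and*
$$
\lim_{L\to\infty}\ \sup_{x,n}\ \tilde E_x\bigl|\tilde E_x(G(X_{n+L},Y_{n+L})\mid\mathcal F_n)-\Gamma_l\bigr|=0 .
$$

*Proof.* (a) Let $z',z''\in\mathcal K_j$ and $|z'|+|z''|\le a$. Convexity along the direction $z''$ and (H$_l$) give
$$
0\le u(x,z'+z'')-u(x,z')\le C|z''|\phi_l(2a)/a. \tag{4.4}
$$
We have $\overline{yM_1}=\bar yM_1+\overline{\underline yM_1}$. Apply (4.4) with $a=t|y||M_1|\ge t$ to get $F_t\le CW(y)E^0_x|M_1|^\kappa$. The bound on $G$ follows from the mean value theorem.

By (4.4), the functions $u(x',t\,\cdot)/\phi_l(t)$ are equi-Lipschitz on bounded subsets of $\mathcal K_j$. Hence
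$$
\Delta_t(x',a)=\sup_{z'\in\mathcal K_j,\,|z'|\le a}\bigl|u(x',tz')/\phi_l(t)-c_lh_j(x')(z'_j)^\kappa\bigr|
$$
tends to $0$ for a.e. $x'$. It is at most $Ca^\kappa$ for $a\ge1$. Fix $x_0$. By (A1), for $|y|\le a$ and all $x$,
$$
|F_t-c_lG|(x,y)\le C\int\Delta_t\bigl(x',Ca|M(x_0,x')|\bigr)f^0_{x_0}(x')\,\mu(dx').
$$
The right side tends to $0$ by dominated convergence.

(b) We have
$$
Y_n=e_i+(z-e_i)N_{0,n}+\sum_{d=1}^n(e_iN_d-e_i)N_{d,n}. \tag{4.5}
$$
By Lemma A.2(a), $Y_n$ is bounded in $L^{s'}$ for every $s'<\kappa$. By triangularity, $\underline Y_n$ involves only the indices below $j$. So Lemma A.2(b) bounds it in $L^s$ for some $s>\kappa$. For $s'$ close to $\kappa$ we have $1/s+(\kappa-1)/s'<1$, and Hölder's inequality bounds $W(Y_n)$ in some $L^{1+\varepsilon}$.

(c) For $n\ge L'$, the vector
$$
Y_n-e_iN_{n-L',n}=(Y_{n-L'}-e_i)N_{n-L',n}
$$
is nonnegative. By Lemma A.2(a), its $L^1$ norm is at most $C\vartheta^{L'}$ with $\vartheta<1$.

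Monotonicity of $G$ and stationarity show that the sequence defining $\Gamma_l$ is nondecreasing. It is bounded by (a) and (b). It is eventually positive, because $e_iN_{0,n}$ has a positive coordinate $j-1$ for $n\ge m$, and $p_{j-1,j}>0$.

By the Lipschitz property and uniform integrability, $G(X_n,Y_n)-G(X_n,e_iN_{n-L',n})$ tends to $0$ in $L^1$ as $L'\to\infty$, uniformly in $x$ and $n\ge L'$. The conditional expectation of the second term given $\mathcal F_{n-L'}$ is a bounded function of $X_{n-L'}$, whose $\xi_i$-mean tends to $\Gamma_l$. Uniform ergodicity now gives (c). ∎

### 4.3. The logarithmic factor

**Lemma 4.3.** *For $l<r$, (H$_l$) implies (H$_{l+1}$), with $c_{l+1}=c_l\Gamma_l/(l\chi_{i_{l+1}})$.*

*Proof.* Keep the notation of Section 4.2. Fix $z\in\mathcal K_i$ with $z_i=1$, and let $t\le1/e$. Put
$$
\zeta_n=te^{S_n},\qquad \Xi_n=tzM_{0,n}=\zeta_nY_n,\qquad U_n=u(X_n,\bar\Xi_n),
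$$
$$
\nu=\inf\{n:\zeta_n\ge1\},\qquad \bar\sigma=\inf\{n:(X_n,\bar\Xi_n)\in\mathcal D\}.
$$
We have $E^0_x(U_{n+1}\mid\mathcal F_n)=Tu(X_n,\bar\Xi_n)+F(X_n,\Xi_n)$ and $\sum_nE^0_xU_n<\infty$. Telescoping gives, for every stopping time $\eta$,
$$
E^0_xU_\eta\le U_0+\Sigma(\eta),\qquad \Sigma(\eta)=\sum_nE^0_x[F(X_n,\Xi_n);n<\eta], \tag{4.6}
$$
with equality if $\eta\le\bar\sigma$.

*Step 1: the size of $\Sigma$.* Let $\eta$ be $\nu$ or $\nu\wedge\bar\sigma$. A change of measure gives
$$
\Sigma(\eta)=h_i(x)t^\kappa\Lambda^l\int_0^\infty I_t(a)\,da,
$$
where
$$
I_t(a)=\tilde E_x\Bigl[\Bigl(\frac{\ell(\zeta_n)}\Lambda\Bigr)^{l-1}F_{\zeta_n}(X_n,Y_n);\ n<\eta\Bigr],\qquad n=\lfloor a\Lambda\rfloor .
$$
We have $\ell(\zeta_n)\le C+\Lambda+|S_n|$. By (A2), every $L^p(\tilde P_x)$ norm of $S_n$ is $O(n)$. Lemma 4.2(a),(b) and Hölder's inequality therefore give, for some $\varepsilon'>0$,
$$
I_t(a)\le C(1+a)^{l-1}\tilde P_x(S_n<\Lambda)^{\varepsilon'}.
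$$
By (2.1) and $\Lambda\ge1$,
$$
\tilde P_x(S_n<\Lambda)\le C\min\{1,(e^{\kappa-1}p_i^a)^\Lambda\}\le Cp_i^a .
$$
So $I_t$ has an integrable majorant independent of $t$ and $x$.

If $a>1/\chi_i$, the law of large numbers gives $I_t(a)\to0$.

If $0<a<1/\chi_i$, it gives $\ell(\zeta_n)/\Lambda\to1-a\chi_i$ in probability. It also gives $\max_{d\le n}\zeta_d\le t^{\varepsilon''}$ with probability tending to $1$, for some $\varepsilon''>0$. Moreover,
$$
\tilde P_x\bigl(\max_{d\le n}|Y_d|\ge t^{-\varepsilon''}\bigr)\le C(n+1)t^{\varepsilon''}\to0 .
$$
Hence, with probability tending to $1$, $|\Xi_d|<1$ for all $d\le n$, and so $\eta>n$. Lemma 4.2 and uniform integrability now give $I_t(a)\to(1-a\chi_i)^{l-1}c_l\Gamma_l$.

Integrating in $a$, for both choices of $\eta$ we obtain
$$
\Sigma(\eta)\le C\phi_{l+1}(t),\qquad \Sigma(\eta)\sim c_{l+1}h_i(x)\phi_{l+1}(t). \tag{4.7}
$$

*Step 2: lower bound.* Take $\eta=\nu\wedge\bar\sigma$. By (4.1), monotonicity of $u$ and (4.6),
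$$
u(x,tz)\ge E^0_xU_\eta\ge\Sigma(\eta).
$$

*Step 3: upper bound.* Fix $\varepsilon\in(0,1/2]$. Let $\sigma$ be the optimal time for the initial vector $(1-\varepsilon)tz$, and let $\eta=\sigma\wedge\nu$. We claim that, on $\{\eta<\infty\}$,
$$
u(X_\eta,(1-\varepsilon)\Xi_\eta)\le U_\eta+2(|\underline\Xi_\eta|-\varepsilon)^+ .
$$
If $\eta=\sigma$, the left side equals $(1-\varepsilon)g(\Xi_\eta)-1$, which is at most $(1-\varepsilon)(g(\bar\Xi_\eta)-1)+|\underline\Xi_\eta|-\varepsilon$. If $\eta=\nu$, the left side is at most $U_\eta+|\underline\Xi_\eta|$, and $|\underline\Xi_\eta|\ge1$. The claim follows in both cases.

Let $u'$ be the function $u$ of the model with $k=1$ and with $m$ replaced by $j-1$. The last critical index of that model is $i$. By Lemma 4.1,
$$
E^0_x(|\underline\Xi_\eta|-\varepsilon)^+\le\varepsilon u'(x,t\underline z/\varepsilon)\le C_\varepsilon t^\kappa .
$$
Now (4.1) and (4.6) yield
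$$
u(x,(1-\varepsilon)tz)\le\Sigma(\nu)+C\phi_l(t)+2C_\varepsilon t^\kappa .
$$

Use (4.7) and let $\varepsilon\to0$. Together with Step 2, this proves the limit in (H$_{l+1}$) for $z_i=1$. The case $z_i>0$ follows by scaling, and the case $z_i=0$ by monotonicity.

For the uniform bound, take $\varepsilon=1/2$ and $z=e_i+\dots+e_m$ and use monotonicity. For $t$ bounded away from $0$ use $u\le|z|$. ∎

## 5. The value of the detection problem

In this section $w_0=0$. We use the notation of Section 4.2 with $l=r$, $i=0$ and $j=i_r$. Put
$$
C_*=c_r\Gamma_r,\qquad K=(\kappa C_*)^{1/\kappa}.
$$
These constants do not depend on $x$ or $w$. For a positive sequence let $\omega(w)=\sup_{n\ge1}|\log(w_{n+1}/w_n)|$.

### 5.1. Arbitrary priors

**Lemma 5.1.** *Consider a family of positive summable sequences $(w_n)_{n\ge1}$ and positive nonincreasing sequences $(v_n)_{n\ge0}$. Put $t_n=w_{n+1}/v_n$. Suppose that along the family*
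$$
\omega(w)\to0,\qquad \sup_nt_n\to0,\qquad v_0+\sum_nv_n\phi(t_n)=O(1).
$$
*Then, uniformly in $x$ and $\tau$,*
$$
R_x(\tau,w)\le E^0_xv_\tau+C_*\sum_{n\ge0}v_n\phi(t_n)P^0_x(\tau>n)+o(1). \tag{5.1}
$$
*Equality holds, up to the term $o(1)$, for $\bar\tau=\inf\{n:(X_n,\bar Z_n/v_n)\in\mathcal D\}$.*

*Proof.* Let $Y_n=e_0M_{0,n}$ and $\hat Y_n=e_0+Z_n/w_{n+1}$. Then $\hat Y_n$ is given by (4.5) with $z=e_0$ and with the $d$-th summand multiplied by $w_d/w_{n+1}$. This factor differs from $1$ by at most $e^{(n+1-d)\omega(w)}-1$. By the geometric decay in Lemma A.2, the bounds of Lemma 4.2(b) hold for $\hat Y_n$ once $\omega(w)$ is small. For the same reason, $\sup_{x,n}E^0_x|\hat Y_n-Y_n|\to0$. With Lemma 4.2(a) this gives
$$
\sup_{x,n}E^0_x\bigl|F_{t_n}(X_n,\hat Y_n)-c_rG(X_n,Y_n)\bigr|\to0. \tag{5.2}
$$

The hypotheses imply $\sup_nw_n\to0$ and $\sum_nw_n^\kappa=O(1)$. With $s>\kappa$ as in Lemma 4.2(b),
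$$
E^0_x|\underline Z_\tau|\le\Bigl(\sum_nE^0_x|\underline Z_n|^s\Bigr)^{1/s}\le C\Bigl(\sum_nw_n^s\Bigr)^{1/s}\to0 .
$$
Put $U_n=v_nu(X_n,\bar Z_n/v_n)$, so that $U_0=0$. We have $g(\bar Z_n)\le v_n+U_n$, with equality at $n=\bar\tau$. By Lemma 3.1,
$$
R_x(\tau,w)\le E^0_xv_\tau+E^0_xU_\tau+o(1),
$$
with equality for $\bar\tau$.

Note that $v\,u(x,z/v)=\sup_\tau E^0_x[g(zM_{0,\tau})-v;\tau<\infty]$. For $v'\le v$, the bound $P^0_x(\sigma<\infty)\le|z|/v'$ for the initial vector $z/v'$ gives
$$
0\le v'u(x,z/v')-v\,u(x,z/v)\le(v-v')|z|/v'.
$$
So replacing $v_{n+1}$ by $v_n$ in $U_{n+1}$, for every $n$, costs in expectation at most
$$
C\sum_n(v_n-v_{n+1})t_{n+1}\le Cv_0\sup_nt_n=o(1).
$$
Since $\bar Z_{n+1}=w_{n+1}\overline{\hat Y_nM_{n+1}}$,
$$
E^0_x\bigl(v_nu(X_{n+1},\bar Z_{n+1}/v_n)\mid\mathcal F_n\bigr)=v_nTu(X_n,\bar Z_n/v_n)+a_nF_{t_n}(X_n,\hat Y_n),
$$
where $a_n=v_n\phi(t_n)$. Telescoping as in (4.6) and using (5.2), we get
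$$
E^0_xU_\tau\le c_r\sum_na_nE^0_x[G(X_n,Y_n);\tau>n]+o(1),
$$
again with equality for $\bar\tau$.

It remains to replace $G(X_n,Y_n)$ by $\Gamma_r$. We have $\sum_na_n=O(1)$ and $\max_na_n\to0$. Fix $L$. The terms with $n<L$ are $o(1)$. In the other terms, replace $\{\tau>n\}$ by $\{\tau>n-L\}\in\mathcal F_{n-L}$. Since
$$
\sum_na_nP^0_x(n-L<\tau\le n)\le L\max_na_n,
$$
Hölder's inequality and Lemma 4.2(b) show that this costs $o(1)$. Finally, condition on $\mathcal F_{n-L}$, apply Lemma 4.2(c), and let $L\to\infty$. ∎

Write $(\nabla w)_n=w_n-w_{n-1}$, $n\ge1$.

**Theorem 5.2.** *Assume (A1)–(A3).*

(a) *There is a constant $C$ such that, for every $x$ and every prior $w$ on $\{1,2,\dots\}$,*
$$
C^{-1}\|w\|\le V(x,w)\le C\|w\| .
$$

(b) *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $x$ and every such prior,*
$$
\bigl|V(x,w)-K\|w\|\bigr|\le\varepsilon\|w\|+C_\varepsilon\|\nabla w\| .
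$$
*In particular, $V(x,w)\sim K\|w\|$ uniformly in $x$ as $\|\nabla w\|/\|w\|\to0$.*

*Proof.* We work with arbitrary nonzero, nonnegative summable sequences. Both assertions are homogeneous in $w$.

*Step 1: positive sequences with $\omega(w)\to0$.* Normalize $\|w\|=1$, so that $\sum_n\phi(w_n)=1$. Each $w_n$ is followed by at least $\lfloor1/\omega(w)\rfloor$ terms not smaller than $w_n/e$. Hence $\sup_nw_n\to0$. Fix $\varepsilon>0$ and put
$$
v_n=K\Bigl(\varepsilon+\sum_{d>n}\phi(w_d)\Bigr)^{1/\kappa}.
$$
These numbers stay in a fixed compact subset of $(0,\infty)$. Therefore, uniformly in $n$,
$$
C_*v_n\phi(w_{n+1}/v_n)\sim C_*v_n^{1-\kappa}\phi(w_{n+1})=\frac{v_n^\kappa-v_{n+1}^\kappa}{\kappa v_n^{\kappa-1}}\sim v_n-v_{n+1}.
$$
So Lemma 5.1 applies, and the right side of (5.1) equals
$$
v_0-v_\infty P^0_x(\tau=\infty)+o(1),\qquad v_0=K(1+\varepsilon)^{1/\kappa},\quad v_\infty=K\varepsilon^{1/\kappa}.
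$$
Thus $v_0-v_\infty-o(1)\le V(x,w)\le v_0+o(1)$.

Letting $\varepsilon\to0$, we conclude that for each $\varepsilon>0$ there is $\omega_\varepsilon>0$ with
$$
\bigl|V(x,w)-K\|w\|\bigr|\le\varepsilon\|w\|\qquad\text{whenever }\omega(w)\le\omega_\varepsilon. \tag{5.3}
$$

*Step 2: the upper bound in (a), and (b).* Let $(\gamma_d)_{d\in\mathbb Z}$ be the probability weights proportional to $e^{-\omega_\varepsilon|d|}$. Extend $w$ by zero and put $w'_n=\sum_d\gamma_dw_{n+d}$, $n\ge1$. Then
$$
\omega(w')\le\omega_\varepsilon,\qquad w\le w'/\gamma_0,\qquad \|w'\|\le\|w\|,\qquad \|w-w'\|\le\|\nabla w\|\sum_d|d|\gamma_d .
$$
With $\varepsilon=1$, monotonicity and (5.3) give $V(x,w)\le(K+1)\|w\|/\gamma_0$. This is the upper bound in (a).

For general $\varepsilon$, subadditivity and this bound give
$$
|V(x,w)-V(x,w')|\le V(x,|w-w'|)\le C\|w-w'\| .
$$
Together with (5.3) for $w'$, this proves (b).

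*Step 3: the lower bound in (a).* Let $w^{(d)}_n=w_{n-d}$ and $w''=w^{(0)}+\dots+w^{(L-1)}$. Then $\nabla w''=w-w^{(L)}$, so $\|\nabla w''\|\le2\|w\|$. The function $\phi$ is superadditive and $\phi(L^{-1/\kappa}t)\ge\phi(t)/L$. Hence $\|w''\|\ge L^{1/\kappa}\|w\|$.

By (b), for one sufficiently large $L$ independent of $w$,
$$
V(x,w'')\ge\tfrac K2\|w''\|\ge\tfrac K2\|w\| .
$$
On the other hand, the Markov property at time $d$ gives $V(x,w^{(d)})\le\sup_yV(y,w)$. The starting point affects only the density of $X_1$, so (A1) gives $V(y,w)\le cV(x,w)$. Therefore $V(x,w'')\le LcV(x,w)$, and the lower bound follows. ∎

For unimodal $w$ we have $\|\nabla w\|\le C\max_nw_n$. So $V(x,w)\sim K\|w\|$ whenever $\max_nw_n=o(\|w\|)$. For example, the uniform prior on $\{1,\dots,n\}$ gives
$$
V\sim K\,n^{-(1-1/\kappa)}(\kappa^{-1}\log n)^{(r-1)/\kappa}.
$$

### 5.2. The geometric prior

Let $w_n=q(1-q)^{n-1}$ and $\beta=1-1/\kappa$. Denote the probability of a false alarm by
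$$
\alpha(\tau)=\mathbf P_x(\tau<\theta_1)=E^0_x(1-q)^\tau .
$$
Put
$$
v(q)=C_*^{1/\kappa}\,q^{\beta}\Bigl(\frac1\kappa\log\frac1q\Bigr)^{(r-1)/\kappa},\qquad \Theta(\alpha)=\Bigl(\frac\alpha\beta\Bigr)^\beta\Bigl(\frac{1-\alpha}{1-\beta}\Bigr)^{1-\beta}.
$$

**Theorem 5.3.** *Assume (A1)–(A3). As $q\to0$, the following hold uniformly in $x$.*

(a) *$V(x,w)\sim v(q)$.*

(b) *$R_x(\tau,w)/v(q)\le\Theta(\alpha(\tau))+o(1)$ uniformly in $\tau$. For each $\alpha_0\in(0,1)$ there are rules with $\alpha(\tau)\to\alpha_0$ and $R_x(\tau,w)/v(q)\to\Theta(\alpha_0)$. Every asymptotically optimal family of rules satisfies $\alpha(\tau)\to1-1/\kappa$.*

(c) *The optimal boundary satisfies $b^{(q)}(x,v(q)z)/v(q)\to b_*(x,z)$, uniformly for bounded $z$.*

*Proof.* Fix $a>0$. Apply Lemma 5.1 to the sequences $w/v(q)$ and $v_n=a^{-1/\kappa}(1-q)^n$. Then $t_n=a^{1/\kappa}q/v(q)$ does not depend on $n$, and $C_*\phi(t_n)\sim aq$. Since $\sum_nq(1-q)^nP^0_x(\tau>n)=1-\alpha(\tau)$, we get
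$$
R_x(\tau,w)/v(q)\le a^{-1/\kappa}\bigl(\alpha(\tau)+a(1-\alpha(\tau))\bigr)+o(1), \tag{5.4}
$$
with equality for $\bar\tau$. The choice $a=1$ proves (a).

By the weighted inequality of arithmetic and geometric means,
$$
\Theta(\alpha)=\inf_{a>0}a^{-1/\kappa}(\alpha+a(1-\alpha)),\qquad 0\le\alpha\le1 .
$$
By continuity and compactness, finitely many values of $a$ approximate this infimum uniformly. This gives the inequality in (b).

For $a=\alpha_0(1-\beta)/(\beta(1-\alpha_0))$, the affine function in (5.4) touches $\Theta$ only at $\alpha_0$. Equality in (5.4) therefore forces $\alpha(\bar\tau)\to\alpha_0$. The last assertion of (b) holds because $\Theta$ attains its maximum $1$ only at $\beta$.

For (c), compare the suprema defining the two boundaries. Their denominators are at least $1-p_m$, and after scaling their numerators are bounded. Fix $L$. Changing a rule only after time $L$ changes each $s_j$ by at most
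$$
\max_{j\ge1}\sup_xE^0_x|e_jM_{0,L}|,
$$
which tends to $0$ as $L\to\infty$.

Given $\tau$, let $\tau'=\tau$ on $\{\tau\le L\}$ and $\tau'=\infty$ otherwise. Then
$$
R_x(\tau,w)\le Lq+P^0_x(\tau'=\infty)\sup_yV(y,w).
$$
Conversely, let $\tau''=\tau$ on $\{\tau\le L\}$, and otherwise restart at time $L$ with the rule $\bar\tau$ for $a=1$. Then
$$
R_x(\tau'',w)\ge(1-q)^LP^0_x(\tau=\infty)(1-o(1))v(q).
$$
Use (a) and $q=o(v(q))$. Letting first $q\to0$ and then $L\to\infty$ gives the two inequalities required for (c). ∎

For two disorders and independent observations all constants can be written down.

**Corollary 5.4.** *Let $k=m=1$ and let $f^{ij}_x=f^j$ be independent of $x$. Assume (A1)–(A3). Put $S_n=\sum_{d\le n}\log(p_1f^1(X_d)/f^0(X_d))$, so that $E^0e^{\kappa S_1}=1$, and let*
$$
Q=\sum_{n\ge1}e^{S_n},\qquad C_0=\frac{\exp\bigl(-\sum_{n\ge1}n^{-1}E^0\min\{1,e^{\kappa S_n}\}\bigr)}{\kappa\,E^0[S_1e^{\kappa S_1}]}.
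$$
*Then, as $q\to0$,*
$$
b^{(q)}\sim\frac{1-\rho_1}{p_1}\Bigl(\frac{C_0\,E^0[(1+Q)^\kappa-Q^\kappa]}{\kappa-1}\Bigr)^{1/\kappa}q^{1-1/\kappa},\qquad V\sim\frac{b^{(q)}}{E^0\exp(\max_{n\ge0}S_n)} .
$$

*Proof.* Let $H=\exp(\max_{n\ge0}S_n)$. For a random walk with $E^0e^{S_1}<1$, Darling, Liggett and Taylor [6] proved that
$$
\sup_\tau E^0(te^{S_\tau}-1)^+=E^0(tH/E^0H-1)^+ .
$$
Since $P^0(H=1)>0$, this gives $b_*=E^0H$.

The Cramér–Lundberg estimate for a non-arithmetic walk states that $P^0(H>y)\sim C_0y^{-\kappa}$ (see [17, Ch. VIII]). Integrating it gives $c_1=C_0b_*^{-\kappa}/(\kappa-1)$, with $h_1=1$.

The coordinate $y_n=(e_0M_{0,n})_1$ satisfies $y_n=A^1_n(y_{n-1}+(1-\rho_1)/p_1)$. Its limit law is that of $(1-\rho_1)Q/p_1$. By monotone convergence,
$$
\Gamma_1=\Bigl(\frac{1-\rho_1}{p_1}\Bigr)^\kappa E^0[(1+Q)^\kappa-Q^\kappa].
$$
Now apply Theorem 5.3(a) and (c). ∎

## 6. Final remarks

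The exponent $\kappa$ and the power of the logarithm do not depend on $k$. They are determined by the critical segments, which need not belong to the target block.

For example, let the observations in segment $i$ be independent $N(a_i,1)$, with $a_0=0$ and some $a_i\ne0$, $1\le i\le m$. Then
$$
\kappa=1+\min_{1\le i\le m}\frac{2\log(1/p_i)}{a_i^2}.
$$
Take $k=m=2$, $a_2=-a_1$ and $p_1=p_2$. Then $r=2$, and $V$ has the order $q^{1-1/\kappa}(\log(1/q))^{1/\kappa}$.

Theorem 3.2 needs no regularity beyond absolute continuity. Theorems 5.2 and 5.3 leave out the arithmetic case, two critical segments with the same pair $(p_i,f^i)$, chains violating (A1), and models for which $\kappa$ does not exist. For Markov observations, the constant $c_1$ is an integral involving $u$ rather than a closed formula. The second problem of [19], on detecting both disorder moments exactly, is not considered here.

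## Appendix. Moment estimates

**Lemma A.1.** *Let $X$ be a Markov chain and $s\ge1$. Let $N_n=N(X_{n-1},X_n)$ be nonnegative upper triangular matrices of size at most $m$, with $\sup_xE_x|N_1|^s<\infty$. Suppose that for each index $l$ there is $n$ with*
$$
\sup_xE_x\bigl(N_1(l,l)\cdots N_n(l,l)\bigr)^s<1. \tag{A.1}
$$
*Then $\sup_xE_x|N_1\cdots N_n|^s\le C\vartheta^n$ for some $\vartheta<1$.*

*Proof.* The left side of (A.1) is submultiplicative in $n$, so it decays geometrically. An entry of the product is a sum over at most $(n+1)^m$ nondecreasing paths of indices, each with at most $m$ jumps. By the Markov property, every summand has $s$-th moment at most $C\vartheta_1^n$ with $\vartheta_1<1$. Apply Minkowski's inequality. ∎

**Lemma A.2.** *Let $i$ be critical or $0$, and let $N_n=M_n/A^i_n$. Then $\sup_x\tilde E^i_x|N_1|^s<\infty$ for some $s>\kappa$. The conclusion of Lemma A.1 holds:*

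(a) *under $\tilde P^i$, for the block of $N$ on the indices above $i$, and every $s\in[1,\kappa)$;*

(b) *under $\tilde P^i$, for any diagonal block of $N$ on consecutive noncritical indices above $i$, and some $s>\kappa$;*

(c) *under $P^0$, for the block of $M$ on the indices above $i_1$, and some $s>\kappa$.*

*Assumption (A3) is needed only for (a) with $i\ne0$.*

*Proof.* We have $\tilde E_x|N_1|^s\le CE^0_x[|M_1|^s(A^i_1)^{\kappa-s}]$. For $s$ slightly larger than $\kappa$, this is bounded by (A1), (A2) and Hölder's inequality. It remains to check (A.1).

Let $l>i$ be noncritical. Then
$$
\tilde E_x\prod_{d\le n}(A^l_d/A^i_d)^\kappa\le CE^0_x\prod_{d\le n}(A^l_d)^\kappa\le C\lambda_l(\kappa)^n .
$$
This gives (A.1) for $s\le\kappa$. For fixed $n$, some moment of order above $\kappa$ is bounded uniformly in $x$. Hölder interpolation therefore extends (A.1) to some $s>\kappa$. This proves (b), and (c) is the case $i=0$.

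Let $l$ be critical and $i=0$. The function $\log\lambda_l$ is convex, with $\lambda_l(1)=p_l<1$ and $\lambda_l(\kappa)=1$. So $\lambda_l(s)<1$ for $1\le s<\kappa$, which gives (A.1).

Finally, let $l>i$ both be critical. We first show that $\tilde f^l$ and $\tilde f^i$ differ on a set of positive $\mu\otimes\mu$-measure. Otherwise, with $h=(h_l/h_i)^{1/\kappa}$,
$$
p_lf^l_x(y)h(y)=p_if^i_x(y)h(x)\quad\text{a.e.}
$$
Integrating in $y$ shows that $h$ is a.e. an eigenfunction of the uniformly ergodic kernel $f^l$, with eigenvalue $p_i/p_l$. As $h$ is bounded away from $0$ and $\infty$, iteration gives $p_i=p_l$ and shows that $h$ is a.e. constant. Then $f^l=f^i$ a.e., contrary to (A3).

Put $\varphi(x,y)=\tilde f^l_x(y)^{s/\kappa}\tilde f^i_x(y)^{1-s/\kappa}$ and $\varrho(x)=\int\varphi(x,y)\mu(dy)$. By Hölder's inequality $\varrho\le1$, and $\varrho<1$ on a set of positive measure. By (A1), for a fixed $x_0$ and all $x$,
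$$
\int\varphi(x,y)\varrho(y)\mu(dy)\le1-C^{-1}\int\varphi(x_0,y)(1-\varrho(y))\mu(dy)<1 .
$$
So the total mass of the $n$-th iterate of $\varphi$ decays geometrically, uniformly in $x$. Since $h_i$ and $h_l$ are bounded away from $0$ and $\infty$, the expectation $\tilde E_x\prod_{d\le n}(A^l_d/A^i_d)^s$ is at most a constant times this mass. This gives (A.1) and completes the proof of (a). ∎
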